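\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage[flushleft]{threeparttable}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rp}{\mathbb{R}^+}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rnd}{\operatorname{rnd}}

\title{Parameter Synthesis for Timed Automata with One Parametric Clock and Polynomial Constraints over Real Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We consider timed automata in which one clock is compared with polynomials in unbounded real parameters, and arbitrarily many further clocks are compared with constants. In discrete time we compute the feasible region of every $\mu$-calculus property, as a Presburger condition on the rounded polynomials, and we decide its emptiness when there is one parameter. For any number of parameters we solve synthesis and emptiness up to any prescribed absolute tolerance on the parametric bounds. This holds for the $\mu$-calculus in discrete time, and for reachability and safety in dense time. Exact emptiness is undecidable with one clock and two parameters in discrete time, and with one further clock and one parameter in dense time. For polynomial constraints this settles decidability for every number of further clocks and of parameters. For linear constraints in dense time we prove undecidability with two further clocks and one rational parameter; the known construction uses three further clocks.
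\end{abstract}

\section{Introduction}

The deadlines of a real-time system often depend on design quantities that have not yet been chosen. A dosing controller, for instance, must close a valve within a window determined by the product of a volume and a filling time per litre, while it can act only at the instants offered by a fixed bus schedule. The designer wants to know which choices work, and how much timing error they tolerate.

\emph{Timed automata} \cite{AD} describe such a system once all the numbers are known. In the example, one clock is compared with a polynomial in unknown real quantities, and the clocks of the bus are compared with constants. This combination is the subject of the present paper.

\subsection{Decidable classes of parametric timed automata}

\emph{Parametric timed automata} (PTAs) were introduced by Alur, Henzinger and Vardi \cite{AHV}. A clock is \emph{parametric} if it is compared with a parameter, and \emph{concrete} otherwise. The \emph{synthesis problem} asks for the parameter valuations under which a property holds, and the \emph{emptiness problem} asks whether there are any. Tan and Wang \cite{TW} recently showed that emptiness is undecidable with two parametric clocks and two integer parameters.

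With one parametric clock and integer parameters, concrete clocks do no harm. Reachability synthesis is solvable in discrete time \cite{AHV}, and emptiness is in NEXPTIME in discrete time \cite{BO} and in dense time \cite{BBLS}. With rational parameters and dense time, a single clock can be handled \cite{Miller,ALM}, but Miller \cite{Miller} proved undecidability when three concrete clocks are added. Andr\'e's survey \cite[Table~2]{Andre} lists the cases of one and two concrete clocks as open.

Dai, Chen, Liu, Xia, Zhan and Larsen \cite{Dai} allow polynomial constraints. They give two synthesis theorems for reachability and safety with one parametric clock. The first has polynomial constraints and real parameters, but no concrete clock. The second has concrete clocks, but linear constraints and integer parameters. The first theorem describes the feasible region by cells of a cylindrical algebraic decomposition. It is stated for discrete time, but it should be read in dense time: its proof chooses midpoints of intervals as clock values, and in discrete time the guard $x=p$ has the feasible region $\N$, which is not semi-algebraic.

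\subsubsection{Contribution}
We allow polynomial constraints, real parameters and concrete clocks together, with one parametric clock. Table~\ref{tab} summarizes the results.

\begin{enumerate}
\item For any number of parameters, we solve synthesis and emptiness up to any given absolute tolerance on the parametric bounds (Theorem~\ref{thm:main}). In particular, given a rational $\delta>0$, an algorithm either returns a feasible valuation or establishes that no valuation stays feasible under all errors of size at most $\delta$ in these bounds. The parameters need not be bounded. The result covers the $\mu$-calculus in discrete time, where we also compute the exact region, and reachability and safety in dense time.
\item In discrete time with one parameter, exact emptiness is decidable (Theorem~\ref{thm:one}).
\item For polynomial constraints, exact emptiness is undecidable for all numbers of concrete clocks and parameters not covered by item~2 or by the dense-time result of \cite{Dai} (Theorem~\ref{thm:undec} and Corollary~\ref{cor:class}).
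\item For linear constraints in dense time, emptiness is undecidable with two concrete clocks and one parameter (Theorem~\ref{thm:lin}). The case of one concrete clock and three parameters reduces from \cite{TW}. This answers the question of \cite{Andre} mentioned above.
\end{enumerate}

We give no complexity bounds. We also do not treat exact emptiness for linear constraints in dense time with one concrete clock and fewer than three parameters.

\begin{table}
\centering
\begin{threeparttable}
\caption{Results for one parametric clock and real parameters}\label{tab}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$\T$ & Constraints & Concrete clocks & Params & Emptiness & Synthesis\\
\hline
$\N$ & polynomial & $\ge0$ & $1$ & decidable & exact, tolerance\\
$\N$ & polynomial & $\ge0$ & $\ge2$ & undecidable & exact, tolerance\\
$\Rp$ & polynomial & $\ge1$ & $\ge1$ & undecidable & tolerance\\
\hline
$\N$ & linear & $\ge0$ & $\ge1$ & decidable & exact, tolerance\\
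$\Rp$ & linear & $\ge2$ & $\ge1$ & undecidable & tolerance\\
$\Rp$ & linear & $1$ & $\ge3$ & undecidable & tolerance\\
\hline
\end{tabular}
\begin{tablenotes}
\item $\T$ is the time domain.
\item ``Exact'' means a Presburger condition on the rounded parametric bounds.
\item ``Tolerance'' refers to Problem~\ref{pr:tol}, which includes an approximate emptiness test.
\item Positive results hold for the $\mu$-calculus if $\T=\N$, and for reachability and safety if $\T=\Rp$. Negative results hold already for reachability of a location.
\end{tablenotes}
\end{threeparttable}
\end{table}

\subsubsection{Related work}
The reduction of integer bounds to Presburger arithmetic (Lemma~\ref{lem:pres}) is a routine extension of \cite{AHV,BO,BBLS}, and the exact description in discrete time follows from it by rounding. Bruy\`ere and Raskin \cite{BR} treat branching-time properties of one-clock automata by Presburger arithmetic too. Our main work is to find out whether a polynomial map meets the resulting periodic set.

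Enlarging and shrinking guards is a standard model of imprecision \cite{BMS}. Deciding up to a tolerance is in the spirit of the $\delta$-decision procedures of Gao, Avigad and Clarke \cite{GAC}. These assume bounded variables, as does the terminating synthesis method of \cite{ALR}.

Lemma~\ref{lem:dich} is close to the description by Peterzil and Starchenko \cite{PS} of closures of definable sets in tori; we prove the form we need directly. Recursion on lattice hyperplanes is familiar from integer programming over convex semi-algebraic sets \cite{KP}. In Section~\ref{sec:undec} we use the classical coding of tuples by widely spaced digits \cite{Mat}. Richardson \cite{Rich} packed many unknowns into one real variable by means of the sine function, and Konieczny \cite{Kon} studies undecidability caused by generalized polynomials.

\subsubsection{Organization}
Section~\ref{sec:pre} fixes the model and the problems. Section~\ref{sec:main} proves the synthesis theorem. Sections~\ref{sec:one} and~\ref{sec:undec} determine when exact emptiness is decidable. Section~\ref{sec:lin} deals with linear expressions.

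\section{Parametric Timed Automata}\label{sec:pre}

\subsection{Preliminaries}

The time domain $\T$ is $\N$ or the set $\Rp$ of nonnegative reals. For vectors, $|\cdot|$ and $\dist$ refer to the maximum norm, and $\dist(t,\emptyset)=\infty$. For a real number $r$, $\|r\|$ is its distance to the nearest integer.

A \emph{semi-algebraic set} is a Boolean combination of polynomial inequalities over $\R$. Those given to algorithms have rational coefficients, so first-order statements about them are decidable \cite{Collins}. We use two standard facts \cite{BCR,vdD}. A semi-algebraic family of nonempty sets has a semi-algebraic choice function. A semi-algebraic function on a half-line has a convergent Puiseux expansion at infinity.

A \emph{Presburger set} is a subset of $\Z^k$ given by a Boolean combination of linear inequalities and congruences with integer coefficients. These sets are effectively closed under first-order definitions.

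\subsection{Parametric timed automata and their semantics}

Let $X$ be a finite set of clocks with a distinguished clock $x$, and let $p_1,\dots,p_m$ be parameters. A \emph{concrete atom} has the form $\pm y\prec c$ or $y-z\prec c$, where $y,z\in X$, $c\in\Z$ and ${\prec}\in\{<,\le\}$. A \emph{parametric atom} has the form $\pm x\prec e$, where $e\in\Z[p_1,\dots,p_m]$ is not constant. A \emph{constraint} is a conjunction of atoms. An equality abbreviates two atoms.

\begin{definition}[PTA]
A PTA with one parametric clock is a tuple $\A=(\Sigma,Q,q_0,I,\to)$. Here $\Sigma$ and $Q$ are finite sets of actions and locations, $q_0\in Q$, and $I$ gives each location $q$ a constraint $I_q$. The finite set $\to$ consists of transitions $(q,g,a,u,q')$, where $g$ is a constraint, $a\in\Sigma$, and $u$ is a set of updates $y:=b$ with $b\in\N$, at most one per clock.
\end{definition}

A valuation $\gamma\in\R^m$ gives a labeled transition system $\A[\gamma]$. Its states are the pairs $(q,\omega)$ with $\omega\in\T^X$, and its initial state is $(q_0,0)$. Steps join only states that satisfy their invariants. A transition whose guard holds gives a step that performs its updates and is labeled by its action. Each $d\in\T$ gives a step from $(q,\omega)$ to $(q,\omega+d)$, and all these steps carry the same label \emph{delay}.

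In constructions we write $[g;y,z]$ for a transition with guard $g$ that resets $y$ and $z$ to $0$. Juxtaposition denotes sequencing, and a star denotes a loop.

\begin{example}\label{ex}
The automaton $[y=4;y]^*\,[y=0\wedge p^2\le x\le p^2+1]$ reaches its last location exactly when $[p^2,p^2+1]$ contains a multiple of $4$. In both time domains these values of $p$ form infinitely many disjoint intervals, so no cylindrical algebraic decomposition describes them.
\end{example}

\subsection{Three problems for PTA}

\begin{definition}[Properties]
A \emph{property} $\psi$ is a closed formula of the modal $\mu$-calculus whose propositions are locations and atoms. It is evaluated at the initial state. It is \emph{basic} if it is $\exists\Diamond\phi$ (some reachable state satisfies $\phi$) or $\forall\Box\phi$ (all reachable states do), where $\phi$ is built from propositions with $\neg,\wedge,\vee$.
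\end{definition}

The properties of \cite{Dai} are the basic ones. Note that $x$ is the only parametric clock of $\psi$ as well. The \emph{feasible region} is $\Gamma=\{\gamma\in\R^m:\A[\gamma]\models\psi\}$.

\begin{problem}[Synthesis]
Given $\A$ and $\psi$, compute $\Gamma$.
\end{problem}

\begin{problem}[Emptiness]
Given $\A$ and $\psi$, decide whether $\Gamma=\emptyset$.
\end{problem}

Number the \emph{occurrences} of parametric atoms in $\A$ and $\psi$ from $1$ to $k$; we may assume $k\ge1$. Let $f_i$ be the polynomial of the $i$th occurrence, and put $f=(f_1,\dots,f_k)$. Let $F$ be the set of $t\in\R^k$ such that the automaton satisfies the property when each $f_i$ is replaced by the number $t_i$. Thus $\Gamma=f^{-1}(F)$.

\begin{definition}[Margin]
Put $\sigma(t)=\dist(t,\R^k\setminus F)-\dist(t,F)$. The \emph{margin} of a valuation $\gamma$ is $\rho(\gamma)=\sigma(f(\gamma))\in[-\infty,\infty]$.
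\end{definition}

If $\rho(\gamma)>0$, then $\gamma$ is feasible, and it remains so under independent errors smaller than $\rho(\gamma)$ in the parametric bounds. If $\rho(\gamma)<0$, then $\gamma$ is infeasible, and it remains so under errors smaller than $-\rho(\gamma)$. In Example~\ref{ex} the best margin is $1/2$. We have
\begin{equation}\label{eq:lip}
\sigma(t')\ge\sigma(t)-|t-t'|.
\end{equation}
This is clear unless $t\in F$ and $t'\notin F$. In that case the segment between them contains a boundary point $u$ of $F$, and $\sigma(t)-\sigma(t')\le|t-u|+|u-t'|=|t-t'|$.

\begin{problem}[Synthesis with tolerance]\label{pr:tol}
Given $\A$, $\psi$ and rationals $a<b$,
\begin{enumerate}
\item[(i)] compute a set $\Gamma'$ with $\{\rho\ge b\}\subseteq\Gamma'\subseteq\{\rho>a\}$, and
\item[(ii)] either return a rational $\gamma$ with $\rho(\gamma)>a$, or establish that $\{\rho\ge b\}=\emptyset$.
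\end{enumerate}
\end{problem}

With $a=0$, every valuation obtained is feasible. With $b=0$, we have $\Gamma\subseteq\Gamma'$, and the second answer in (ii) proves $\Gamma=\emptyset$. The tolerance does not grow with the parameters, so periodic behavior as in Example~\ref{ex} matters at every scale.

\section{Parametric timed automata with one parametric clock}\label{sec:main}

We proceed in three steps. We first show that integer points of a semi-algebraic set can be found up to any given distance. We then show that the points of $F$ on a rational grid form a Presburger set. Finally we apply the first result to a neighborhood of the image of $f$.

\subsection{Integer points near a semi-algebraic set}

\begin{lemma}\label{lem:curve}
Let $c:(t_0,\infty)\to\R^k$ be semi-algebraic, and suppose that $|\lambda\cdot c(t)|\to\infty$ as $t\to\infty$ for every nonzero $\lambda\in\Z^k$. Then $c((t_1,\infty))$ is dense modulo $\Z^k$ for every $t_1\ge t_0$.
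\end{lemma}

\begin{proof}
Fix $\lambda\ne0$ and put $v=\lambda\cdot c$. Its Puiseux expansion gives $v(t)\sim\alpha t^r$ and $v'(t)\sim\alpha rt^{r-1}$ with $\alpha\neq0$ and $r>0$. Also $v'$ is eventually monotone. Integration by parts gives
\[
\frac1T\int_T^{2T}e^{2\pi i v(t)}\,dt=O\Big(\frac{1}{T\min_{[T,2T]}|v'|}\Big)=O(T^{-r}).
\]
By Weyl's criterion, the distribution of $c(t)$ modulo $\Z^k$ for $t\in[T,2T]$ tends to the uniform one. \qed
\end{proof}

A \emph{slab} is a set $\{y\in\R^k:|\lambda\cdot y|\le B\}$ with $\lambda\in\Z^k\setminus\{0\}$ and $B\in\N$.

\begin{lemma}\label{lem:dich}
Let $k\ge1$. A semi-algebraic set $Y\subseteq\R^k$ is covered by finitely many slabs, or it is dense modulo $\Z^k$.
\end{lemma}

\begin{proof}
Suppose that there is no finite cover. For each $\nu\ge1$ choose $y_\nu\in Y$ such that $|\lambda\cdot y_\nu|>\nu$ for all integer vectors $\lambda$ with $0<|\lambda|\le\nu$. After passing to a subsequence we can write
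\[
y_\nu=\alpha_{1\nu}v_1+\dots+\alpha_{s\nu}v_s+b_\nu ,
\]
where $s\ge1$, $|b_\nu|\le B$ for some $B$, $\alpha_{s\nu}\to+\infty$, and $\alpha_{j\nu}/\alpha_{j+1,\nu}\to+\infty$ for $j<s$. To see this, start with $y_\nu$ as the remainder. While the remainder is unbounded, pass to a subsequence on which its length tends to infinity and its direction converges to a Euclidean unit vector $v_j$, and subtract its orthogonal projection $\alpha_{j\nu}v_j$. The new remainder is $o(\alpha_{j\nu})$ and is orthogonal to $v_1,\dots,v_j$. So the process stops within $k$ rounds.

For real $t\ge1$, let $Y_t$ consist of the points of $Y$ that can be written as $\sum_j\alpha_jv_j+b$ with
\[
|b|\le B,\qquad \alpha_s\ge t,\qquad \alpha_j\ge t\,\alpha_{j+1}\quad(j<s).
\]
This is a semi-algebraic family, with real coefficients. Each $Y_t$ contains $y_\nu$ for large $\nu$. Choose a semi-algebraic map $c$ with $c(t)\in Y_t$.

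Let $\lambda\in\Z^k$ be nonzero. Since $\lambda\cdot y_\nu$ is unbounded, there is a least $j$ with $\lambda\cdot v_j\ne0$. Then $\lambda\cdot c(t)=\alpha_j(\lambda\cdot v_j+O(1/t))$ with $\alpha_j\ge t$. So Lemma~\ref{lem:curve} applies to $c$. \qed
\end{proof}

\begin{lemma}\label{lem:approx}
There is an algorithm that, given a semi-algebraic $Y\subseteq\R^k$ and a rational $\varepsilon>0$, either returns $n\in\Z^k$ with $\dist(n,Y)<\varepsilon$, or correctly reports $Y\cap\Z^k=\emptyset$.
\end{lemma}

\begin{proof}
We use induction on $k$; the case $k=0$ is trivial. For $B=1,2,\dots$ decide the following two first-order statements.
\begin{enumerate}
\item[(a)] Some $n\in\Z^k$ with $|n|\le B$ has $\dist(n,Y)<\varepsilon$.
\item[(b)] The slabs $|\lambda\cdot y|\le B$ with $0<|\lambda|\le B$ cover $Y$.
\end{enumerate}
By Lemma~\ref{lem:dich}, one of them eventually holds. In case (a), return $n$.

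In case (b), each integer point of $Y$ lies on one of the finitely many hyperplanes $\lambda\cdot y=c$ with $0<|\lambda|\le B$, $c\in\Z$ and $|c|\le B$. Discard the hyperplanes without integer points. For each remaining one, compute an affine map $\iota:\R^{k-1}\to\R^k$ that sends $\Z^{k-1}$ onto its integer points, and an integer Lipschitz constant $C\ge1$ for $\iota$. Call the algorithm on $\iota^{-1}(Y)$ and $\varepsilon/C$. If some call returns $n'$, return $\iota(n')$. Otherwise $Y$ has no integer point. \qed
\end{proof}

\subsection{Reducing satisfaction to Presburger arithmetic}

For $t\in\R^k$, define $\rnd(t)\in\Z^k$ by rounding $t_i$ down if the $i$th atom uses $\le$, and up if it uses $<$. Rounding does not change the truth of an atom at integer clock values. Hence
\begin{equation}\label{eq:rnd}
t\in F\iff\rnd(t)\in F\qquad\text{when }\T=\N.
\end{equation}

\begin{lemma}\label{lem:pres}
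For both time domains, every property and every integer $L\ge1$, the set $G_L=\{g\in\Z^k:g/L\in F\}$ is an effectively computable Presburger set.
\end{lemma}

\begin{proof}
It suffices to treat $L=1$. In discrete time this follows from \eqref{eq:rnd}. In dense time we multiply all concrete constants and update values by $L$. So let $t\in\Z^k$.

We first remove the atoms $y-z\prec c$. Their truth is unchanged by delays. After an update of $y$ or $z$ it is either fixed or given by a concrete atom on the other clock. So it can be recorded in the locations, after splitting transitions.

Let $K$ bound the absolute values of the concrete constants and update values. Take the region equivalence of \cite{AD}, with ceiling $K$ for the clocks other than $x$ and no ceiling for $x$. As $t$ is integral, equivalent states satisfy the same atoms and the equivalence is a bisimulation. So $\psi$ can be evaluated on the quotient.

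A region is a pair $(R,n)$, where $n=\lfloor\omega(x)\rfloor$ and $R$ comes from a finite set. The component $R$ records which other clocks exceed $K$ and the integer parts of those that do not. For the latter and for $x$, it also records the order of the fractional parts and which of them vanish. In discrete time only integer valuations are used. The next region reached by letting time pass is $(R',n)$ or $(R',n+1)$, where $R'$ and the alternative depend on $R$ only. An update set leads to $(R',n)$ or, if it contains $x:=b$, to $(R',b)$; again $R'$ does not depend on $n$. An atom is decided by $R$ and a comparison of $n$ with a constant or with $\pm t_i$.

Fix the signs of the $t_i$ and put $n_i=|t_i|$. A set of quotient states is a finite tuple of subsets of $\N$. The relations just listed are definable in the monadic second-order logic of $(\N,<)$, with free variables $n_1,\dots,n_k$. So are transitive closures, which give the delay steps, and fixed points. We thus obtain a formula $\chi(n_1,\dots,n_k)$ that expresses $t\in F$.

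By B\"uchi's theorem \cite{Buchi}, $\chi$ translates effectively into a finite automaton reading the infinite word in which position $n_i$ carries the mark $i$. Fix the order of the $n_i$, including equalities. The word is then $o^{d_1}c_1\cdots o^{d_r}c_ro^\omega$, with fixed letters $c_j$ and a blank letter $o$. Acceptance depends on $d_j$ only through the $d_j$th power of the Boolean transition matrix of $o$. These powers are effectively ultimately periodic. So each of the finitely many cases is a Presburger condition on $t$. \qed
\end{proof}

\subsection{Computing the feasible region}

\begin{theorem}[One parametric clock]\label{thm:main}
Let $\A$ and $\psi$ have one parametric clock, polynomial constraints, and arbitrarily many concrete clocks and real parameters.
\begin{enumerate}
\item If $\T=\N$, one can compute a Presburger set $G$ with $\Gamma=\{\gamma:\rnd(f(\gamma))\in G\}$.
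\item If $\T=\N$, or if $\T=\Rp$ and $\psi$ is basic, then Problem~\ref{pr:tol} is solvable. The set $\Gamma'$ has the form $\{\gamma:\lfloor Lf(\gamma)\rfloor\in H\}$, with $L\in\N$ and $H$ Presburger.
\end{enumerate}
\end{theorem}

\begin{proof}
Part 1 follows from \eqref{eq:rnd} and Lemma~\ref{lem:pres}, with $G=G_1$.

For part 2, choose integers $L\ge1$ and $j$ with $a+2/L\le j/L<b-1/L$. For $g\in\Z^k$, let $B_g$ be the closed box with center $g/L$ and radius $|j|/L$. Put
\[
H=\{g:B_g\subseteq F\}\ \text{ if }j\ge0,\qquad H=\{g:B_g\cap F\ne\emptyset\}\ \text{ if }j<0.
\]
In both cases the definition of $\sigma$ gives
\begin{equation}\label{eq:H}
\sigma(g/L)>j/L\ \Longrightarrow\ g\in H\ \Longrightarrow\ \sigma(g/L)\ge j/L.
\end{equation}

\emph{The set $H$ is Presburger.} We claim that if $B_g$ meets $F$, then it does so at a point of $\frac1{2L}\Z^k$, and likewise for the complement of $F$.

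For $\T=\N$, move each coordinate that is not in $\frac1L\Z$ to the midpoint of the interval of this grid that contains it. The point stays in $B_g$ and its rounding is unchanged, so \eqref{eq:rnd} applies.

For basic $\psi$, membership in $F$ is monotone in each coordinate. Indeed, increasing $t_i$ weakens one occurrence of an atom. If the occurrence is in $\A$, this adds steps. If it is in $\phi$, this weakens or strengthens $\phi$ according to its polarity. So a point of $B_g$ can be moved, coordinate by coordinate, to a corner without changing its membership in $F$. The claim follows.

Thus $g\in H$ is a Boolean combination of the conditions $2g+w\in G_{2L}$, where $w\in\Z^k$ and $|w|\le2|j|$. Lemma~\ref{lem:pres} computes $H$.

\emph{Task (i).} Let $g=\lfloor Lf(\gamma)\rfloor$, so that $|g/L-f(\gamma)|<1/L$. We use \eqref{eq:lip} and \eqref{eq:H}. If $\rho(\gamma)\ge b$, then $\sigma(g/L)\ge b-1/L>j/L$, so $g\in H$. If $g\in H$, then $\rho(\gamma)\ge(j-1)/L>a$.

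\emph{Task (ii).} Write $H$ as a finite union of sets $\{r+Mn:n\in\Z^k,\ An\le c\}$, with $M\ge1$ and with $r,M,A,c$ integral. For each of them form the semi-algebraic set
\[
Y=\{y\in\R^k: Ay\le c\ \wedge\ \exists\gamma\in\R^m\ \,|r+My-Lf(\gamma)|\le1\}.
\]
Choose a rational $\varepsilon>0$ such that $M\varepsilon<1$, and $|Aw|<1$ whenever $|w|<\varepsilon$. Apply Lemma~\ref{lem:approx}.

If every call reports that there is no integer point, then $\Gamma'=\emptyset$, and so $\{\rho\ge b\}=\emptyset$. Otherwise we obtain $n\in\Z^k$ at distance less than $\varepsilon$ from some $Y$. Every entry of $An-c$ is an integer smaller than $1$, so $An\le c$ and $g=r+Mn\in H$. Moreover, the open set $\{\gamma:|g-Lf(\gamma)|<2\}$ is nonempty. We find a rational $\gamma$ in it by enumeration. By \eqref{eq:lip} and \eqref{eq:H}, $\rho(\gamma)>(j-2)/L\ge a$. \qed
\end{proof}

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:main}(2), let $\rho^*=\sup_\gamma\rho(\gamma)$. If $\rho^*$ is finite, it can be computed to any precision. There is a procedure for emptiness that never errs and that terminates whenever $\rho^*\ne0$.
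\end{corollary}

\begin{proof}
Given a rational $\eta>0$, solve task (ii) for $(a,b)=(i\eta,(i+1)\eta)$, $i=0,\pm1,\dots$. If $\rho^*$ is finite, we find $i$ such that call $i$ returns a valuation and call $i+1$ does not. Then $i\eta<\rho^*\le(i+2)\eta$.

For emptiness, use the pairs $(0,1/n)$ and $(-1/n,0)$ for $n=1,2,\dots$. A valuation returned for the first pair is feasible, and one is eventually returned if $\rho^*>0$. A negative answer for the second pair proves $\Gamma=\emptyset$, and one is eventually given if $\rho^*<0$. \qed
\end{proof}

\section{Parametric timed automata with one parameter}\label{sec:one}

In discrete time with one parameter, no tolerance is needed. The difficulty is that a guard such as $x=p^3+p$ confines $p$ to a discrete set of algebraic numbers, on which the other polynomials must be understood modulo an integer. We use two known results.

\begin{theorem}[Polynomial L\"uroth theorem, see {\cite[Chap.~1]{Sch}}]\label{thm:lur}
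A subfield of $\Q(p)$ that contains a nonconstant polynomial equals $\Q(h)$ for some $h\in\Q[p]$.
\end{theorem}

\begin{theorem}[Boshernitzan \cite{Bosh}, semi-algebraic case]\label{thm:bosh}
Let $v$ be a semi-algebraic function on a half-line $(t_0,\infty)$. If $|v(t)-P(t)|/\log t\to\infty$ for every $P\in\Q[t]$, then the sequence $v(\nu)$, for integers $\nu>t_0$, is uniformly distributed modulo $1$.
\end{theorem}

\begin{lemma}\label{lem:E}
Let $g_1,\dots,g_k\in\Q[p]$ be nonconstant, let $J\subseteq\{1,\dots,k\}$, and let $M\ge1$ be an integer. Put
\[
E=\{\gamma\in\R: g_i(\gamma)\in\Z\ \ (i\in J),\quad g_i(\gamma)\in(0,1/M)+\Z\ \ (i\notin J)\}.
\]
One can decide whether $E$ is bounded above, and compute a bound if it is.
\end{lemma}

\begin{proof}
``Large'' will mean larger than a computable bound. If $J=\emptyset$, put $W=\Q$.

If $J\ne\emptyset$, Theorem~\ref{thm:lur} gives a polynomial $h$ with $\Q(g_i:i\in J)=\Q(h)$. For $i\in J$ write $g_i=A(h)/B(h)$ with $A,B$ coprime. B\'ezout's identity shows that $B(h)$ divides $1$ in $\Q[p]$, so $g_i\in\Q[h]$. By exhaustive search we find $h$, the expressions of these $g_i$ as polynomials in $h$, and an expression of $h$ as a rational function of them.

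For large $\gamma\in E$ the denominator of the last expression is nonzero, so $h(\gamma)\in\Q$. A fixed nonconstant rational polynomial takes an integer value at $h(\gamma)$. By the rational root theorem, the denominator of $h(\gamma)$ divides a computable integer. After rescaling $h$, we may assume that its leading coefficient is positive and that $h(\gamma)\in\Z$ for all large $\gamma\in E$. Put $W=\Q[h]$.

In both cases, linear algebra gives $u_1,\dots,u_s\in\Q[p]$, linearly independent over $\Q$ modulo $W$, such that
\[
g_i=w_i+\textstyle\sum_{j}a_{ij}u_j,\qquad w_i\in W,\quad a_{ij}\in\Z .
\]
The $a_{ij}$ are made integral by rescaling the $u_j$, and they vanish for $i\in J$. Write $w_i=W_i(h)$ with a rational polynomial $W_i$; if $J=\emptyset$, let $W_i$ be the constant $w_i$. Let $D$ be a common denominator of the coefficients of the $W_i$. For $n\in\Z$, the value $W_i(n)$ modulo $1$ depends only on $n$ modulo $D$.

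Consider the statement that some $n_0\in\{0,\dots,D-1\}$ and $\eta\in[0,1]^s$ satisfy
\begin{equation}\label{eq:star}
W_i(n_0)\in\Z\ \ (i\in J),\qquad W_i(n_0)+\textstyle\sum_ja_{ij}\eta_j\in(0,1/M)+\Z\ \ (i\notin J).
\end{equation}
It is a finite disjunction of linear systems, hence decidable. A large $\gamma\in E$ gives a solution, with $\eta_j\equiv u_j(\gamma)\pmod 1$ and, if $J\neq\emptyset$, with $n_0\equiv h(\gamma)\pmod D$. So if there is no solution, we have a bound for $E$.

Suppose that there is a solution, and fix its $n_0$. The admissible $\eta$ form a nonempty open subset $U$ of $\R^s/\Z^s$. Write $u=(u_1,\dots,u_s)$. If $J=\emptyset$, every nonzero integer combination of the $u_j$ is a nonconstant polynomial. By Lemma~\ref{lem:curve}, $u(\gamma)\in U$ for arbitrarily large $\gamma$, and these $\gamma$ lie in $E$.

If $J\ne\emptyset$, let $\gamma(t)$ be the largest real solution of $h(\gamma)=n_0+Dt$. For large $t$ this is a semi-algebraic function of order $t^{1/\deg h}$. For nonzero $\lambda\in\Z^s$ and $P\in\Q[t]$, the number $\lambda\cdot u(\gamma(t))-P(t)$ is the value at $\gamma(t)$ of the polynomial
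\[
\lambda\cdot u-P\big((h-n_0)/D\big).
\]
This polynomial is nonconstant, since $\lambda\cdot u\notin\Q[h]$. So the value grows at least like $t^{1/\deg h}$ in absolute value. By Theorem~\ref{thm:bosh} and Weyl's criterion, $u(\gamma(\nu))$ is uniformly distributed modulo $\Z^s$. It therefore lies in $U$ for infinitely many integers $\nu$, which is also true if $s=0$. For these $\nu$ we have $\gamma(\nu)\in E$. \qed
\end{proof}

\begin{theorem}[One parameter]\label{thm:one}
For $\T=\N$, emptiness is decidable for one parametric clock, arbitrarily many concrete clocks, polynomial constraints in one real parameter, and every property.
\end{theorem}

\begin{proof}
Take $G$ from Theorem~\ref{thm:main}(1), and consider an inequality $\alpha\cdot g\le c$ in its definition. The integer $\alpha\cdot\rnd(f(\gamma))$ differs from $\alpha\cdot f(\gamma)$ by at most $\sum_i|\alpha_i|$. If the polynomial $\alpha\cdot f$ is nonconstant, the inequality has a fixed truth value for $\gamma$ beyond a computable bound. If it is constant, that integer is determined by its residue modulo any $M>2\sum_i|\alpha_i|$.

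So let $M$ be a sufficiently large common multiple of the moduli in $G$. Beyond a computable bound, membership of $\gamma$ in $\Gamma$ depends only on $\rnd(f(\gamma))$ modulo $M$. There $\Gamma$ agrees with a computable finite union of sets $E$ as in Lemma~\ref{lem:E}, with $g_i=(f_i-c_i)/M$ and $c_i\in\{0,\dots,M-1\}$.

Apply the lemma to these sets, and repeat the argument with $-p$ in place of $p$. Either $\Gamma$ is unbounded, hence nonempty, or we obtain a bounded interval containing it. On this interval $\rnd(f(\gamma))$ takes finitely many values. So $\Gamma$ is effectively semi-algebraic, and its emptiness is decidable. \qed
\end{proof}

\section{Parametric timed automata with undecidable emptiness}\label{sec:undec}

The preceding proof uses the fact that a nonconstant polynomial in one variable is unbounded. Once negative powers are available, a single real number can carry a solution of any Diophantine equation.

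\subsection{Encoding Diophantine equations in one real number}

\begin{lemma}\label{lem:dio}
The following problem is undecidable. Given $h_1,\dots,h_s\in\Q[\theta,\theta^{-1}]$ without constant terms and positive integers $\theta_0,r_1,\dots,r_s$, is there a real $\theta\ge\theta_0$ with
\[
\|h_j(\theta)\|\le\theta^{-r_j}\qquad(j=1,\dots,s)\,?
\]
The same holds if $\theta$ is required to be rational.
\end{lemma}

\begin{proof}
Solvability in integers $a_1,\dots,a_n$ of a finite system of equations
\begin{equation}\label{eq:sys}
\textstyle\sum_{i=1}^n(c_ia_i+d_ia_i^2)=b\qquad(b,c_i,d_i\in\Z)
\end{equation}
is undecidable. This follows from the undecidability of Hilbert's tenth problem \cite{Mat}, by naming subterms and using $2uv=(u+v)^2-u^2-v^2$. Given such a system, put
\[
e_i=4(3^{i-1}-1),\qquad E=e_n+1,\qquad S=4E+6,\qquad M=(2S)!.
\]
The intended code of a solution is $\theta=(N^S+\sum_ia_iN^{e_i})^{1/S}$, where $N$ is a large multiple of $M$. For $1\le l\le2E+2$ define
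\[
U_l=\frac{S}{S-l}\,\theta^{S-l},\qquad V_l=\frac{2S^2}{(2S-l)(S-l)}\,\theta^{2S-l}.
\]
We impose the following conditions, with one copy of (D) for each equation:
\begin{align*}
\|\theta/M\|&\le\theta^{E+1-S},\tag{A}\\
\|\theta^S\|&\le\theta^{-2S},\tag{B}\\
\|U_{e_{i+1}}\|&\le\theta^{e_i+1-e_{i+1}}\qquad(1\le i<n),\tag{C}\\
\big\|\textstyle\sum_i(c_iU_{e_i+4}+d_iV_{2e_i+4})-b\theta^{-4}\big\|&\le\theta^{-5}.\tag{D}
\end{align*}
In Steps 1--3, all implied constants are computable from the system. So is the meaning of ``$\theta$ is large'', and this defines $\theta_0$.

\emph{Step 1: extracting an integer.} Let a large $\theta$ satisfy (A) and (B). Let $N$ be the multiple of $M$ nearest to $\theta$, put $\zeta=\theta^S-N^S$, and let $z$ be the integer nearest to $\zeta$. Then
\[
\theta-N=O(N^{E+1-S}),\qquad\zeta=O(N^E),\qquad\zeta-z=O(N^{-2S}).
\]
Taylor's formula for $\theta^j=N^j(1+\zeta/N^S)^{j/S}$ gives
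\begin{align*}
U_l&=\frac{S\,N^{S-l}}{S-l}+\zeta N^{-l}+O(N^{2E-S}),\\
V_l&=\frac{2S^2N^{2S-l}}{(2S-l)(S-l)}+\frac{2S\,N^{S-l}}{S-l}\,\zeta+\zeta^2N^{-l}+O(N^{3E-S}).
\end{align*}
Replacing $\zeta$ by $z$ costs $O(N^{-S})$. The three fractions are integers, since $S-l$ and $2S-l$ divide $N$. As $3E-S=-E-6$, we obtain, modulo $1$,
\begin{equation}\label{eq:UV}
U_l\equiv zN^{-l}+O(N^{-E-6}),\qquad V_l\equiv z^2N^{-l}+O(N^{-E-6}).
\end{equation}

\emph{Step 2: extracting its digits.} Suppose that (C) also holds. By \eqref{eq:UV}, for $1\le i<n$ there is an integer $z_i=O(N^{e_i+1})$ with $z_i\equiv z\pmod{N^{e_{i+1}}}$. Put $z_0=0$ and $z_n=z=O(N^{e_n+1})$. Recalling that $e_1=0$, we see that all $a_i=(z_i-z_{i-1})/N^{e_i}$ are integers, and
\begin{equation}\label{eq:dig}
z=\textstyle\sum_ia_iN^{e_i},\qquad a_i=O(N).
\end{equation}

\emph{Step 3: checking the equations.} Assume \eqref{eq:dig}. All $e_i$ are multiples of $4$. By uniqueness of ternary expansions, $e_j+e_{j'}=2e_i$ only if $j=j'=i$. Therefore, modulo $1$,
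\[
zN^{-e_i-4}\equiv a_iN^{-4}+O(N^{-6}),\qquad z^2N^{-2e_i-4}\equiv a_i^2N^{-4}+O(N^{-6}).
\]
Here the terms with higher exponents are integers, and those with lower exponents are $O(N^2\cdot N^{-8})$. Also $\theta^{-4}=N^{-4}+O(N^{-6})$. By \eqref{eq:UV}, the expression in (D) is congruent to
\[
\Delta N^{-4}+O(N^{-6}),\qquad\text{where }\Delta=\textstyle\sum_i(c_ia_i+d_ia_i^2)-b .
\]
The number $\Delta$ is an integer of size $O(N^2)$. So for large $\theta$, condition (D) fails if $\Delta\neq0$ and holds strictly if $\Delta=0$. Hence every $\theta\ge\theta_0$ that satisfies (A)--(D) yields a solution of the system.

\emph{Step 4: the converse.} Fix a solution $(a_i)$, and let $N$ tend to infinity through multiples of $M$. Put $z=\sum_ia_iN^{e_i}$ and $\theta=(N^S+z)^{1/S}$. With constants that now depend on the solution,
\[
\theta-N=O(N^{E-S}),\qquad\|zN^{-e_{i+1}}\|=O(N^{e_i-e_{i+1}}).
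\]
So (A) and (B) eventually hold strictly. Then (C) does by \eqref{eq:UV}, and (D) does by Step 3. By continuity, all conditions also hold at nearby rational points. \qed
\end{proof}

\subsection{Testing the encoding with clocks}

\begin{theorem}\label{thm:undec}
With one parametric clock and polynomial constraints, emptiness for reachability of a location is undecidable
\begin{enumerate}
\item for $\T=\N$, with no concrete clock and two parameters;
\item for $\T=\Rp$, with one concrete clock and one parameter.
\end{enumerate}
Both statements hold for real and for rational parameters.
\end{theorem}

\begin{proof}
Take an instance of Lemma~\ref{lem:dio}, and let $d\ge1$ be a common denominator of its coefficients. Condition $j$ says that there is an integer between $h_j-\theta^{-r_j}$ and $h_j+\theta^{-r_j}$.

1. In these two expressions, replace $\theta^i$ by $(dp_1)^i$ and $\theta^{-i}$ by $(dp_2)^i$ for all $i\ge1$. This gives $h_j^-,h_j^+\in\Z[p_1,p_2]$. The automaton begins with
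\[
[x=1\wedge x=d^2p_1p_2;x]\;[\theta_0\le x\le dp_1;x].
\]
This part can be passed exactly when $\theta=dp_1$ satisfies $\theta^{-1}=dp_2$ and $\theta\ge\theta_0$. Then, for each $j$ in turn, the automaton chooses between $[h_j^-\le x\le h_j^+;x]$ and $[h_j^-\le-x\le h_j^+;x]$. As $x$ ranges over $\N$, this tests condition $j$.

2. The parameter $p$ stands for $1/\theta$. The initial guard $x=0\wedge x<p\wedge x\le1-\theta_0p$ enforces $0<p\le1/\theta_0$. Choose $K\ge1$ such that all
\[
H_j^\pm=dp^K\big(h_j(1/p)\pm p^{r_j}\big)
\]
lie in $\Z[p]$, and an integer $C$ that bounds their absolute values on $[0,1]$. Condition $j$ says that $[H_j^-,H_j^+]$ contains an integer multiple of $dp^K$. Starting from $x=y=0$, consider
\[
[C-H_j^+\le x\le C-H_j^-;x]\;[x=dp^K;x]^*\;[x=0\wedge y=C;x,y].
\]
The first transition is taken at a time $C-w$, where $w\in[H_j^-,H_j^+]$ is arbitrary. The last one can then be taken exactly when $w\in dp^K\N$. A parallel copy for the interval $[-H_j^+,-H_j^-]$ covers the negative multiples. Chaining these tests for all $j$ completes the reduction. \qed
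\end{proof}

\begin{corollary}\label{cor:class}
Fix $c\ge0$ and $m\ge1$. Consider PTAs with one parametric clock, $c$ concrete clocks and polynomial constraints in $m$ real parameters. For $\T=\N$, emptiness is decidable if and only if $m=1$. For $\T=\Rp$, it is decidable if and only if $c=0$. This holds both for basic properties and for all properties.
\end{corollary}

\begin{proof}
By Theorems~\ref{thm:one} and~\ref{thm:undec}, only the case $\T=\Rp$, $c=0$ remains. This is the known case \cite{Dai,Miller,ALM}, and we recall the reason. Membership of $t$ in $F$ depends only on the order type of the numbers $\pm t_i$, the concrete bounds on $x$, the update values and $0$. Indeed, for equal order types an increasing bijection of $\Rp$ identifies the two transition systems. Each realizable order type contains a rational point, where Lemma~\ref{lem:pres} decides membership. So $F$ and $\Gamma$ are effectively semi-algebraic. \qed
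\end{proof}

\section{Parametric timed automata with linear expressions}\label{sec:lin}

From now on all $f_i$ have degree one. The following consequence of Section~\ref{sec:main} contains the second theorem of \cite{Dai}.

\begin{corollary}
Let the expressions be linear, with one parametric clock, arbitrarily many concrete clocks and parameters, and any property. In both time domains, $\Gamma\cap\Z^m$ is effectively Presburger. For $\T=\N$, the whole region $\Gamma$ is effectively definable in $(\R,\Z,+,<)$, and its emptiness is decidable.
\end{corollary}

\begin{proof}
Use Lemma~\ref{lem:pres}, Theorem~\ref{thm:main}(1), and the decidability of the first-order theory of $(\R,\Z,+,<)$ \cite{Weis}. \qed
\end{proof}

In dense time, linear expressions do not remove the need for a tolerance. Like Miller \cite{Miller}, we simulate a two-counter machine. We keep both counters in a single clock difference, with units $p$ and $\beta$, where $\beta$ is the amount by which the multiples of $p$ first overshoot $1$.

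\begin{theorem}\label{thm:lin}
For $\T=\Rp$, emptiness for reachability of a location is undecidable with one parametric clock $x$, two concrete clocks, and one real or rational parameter $p$. This holds even if $x$ is compared only with $p$ and $0$.
\end{theorem}

\begin{proof}
The initial guard $x=0\wedge x<p$ enforces $p>0$. Let $n$ be the least integer with $np>1$, and put $\beta=np-1\in(0,p]$. Write $S(v)$ for the clock valuation $x=z=0$, $y=v$. A prime exchanges the roles of $y$ and $z$. For $s\in\{p,\beta\}$ define
\begin{align*}
\mathsf{Add}_p&=[x=p;x,z],\\
\mathsf{Add}_\beta&=[x=p\wedge z\le1;x]^*\,[x=p\wedge z>1;x,z]\,[y=2;y]\,[z=1;x,z],\\
\mathsf{Flip}&=[y=1;x,y],\\
\mathsf{Sub}_s&=\mathsf{Flip}\ \mathsf{Add}'_s\ \mathsf{Flip}',\\
\mathsf{Read}&=\mathsf{Flip}\ [x=p;x]^*\,[z=1\wedge x<p;x,z].
\end{align*}
Start from $S(v)$. Clearly $\mathsf{Add}_p$ leads to $S(v+p)$. In $\mathsf{Add}_\beta$ the loop is left at time $1+\beta$, with $y=1+v+\beta$. The clock $y$ is reset $1-v-\beta$ time units later, so the result is $S(v+\beta)$. The gadget $\mathsf{Flip}$ leads to $S'(1-v)$, and hence $\mathsf{Sub}_s$ leads to $S(v-s)$.

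In $\mathsf{Read}$, exactly $v$ time units pass after $\mathsf{Flip}$, and the result is $S(v)$. The loop is taken $\lfloor v/p\rfloor$ times, and $x=v-p\lfloor v/p\rfloor$ at the last guard. By unfolding the loop and splitting that guard, the control learns whether $\lfloor v/p\rfloor$ is zero, its parity, and whether $v\in p\Z$.

Every completed gadget has the stated effect. Every gadget can be completed if its initial and resulting values lie in $[0,1]$.

Take a two-counter machine that starts with zero counters and decrements a counter only after finding it nonzero. Its halting problem is undecidable \cite{Minsky}. We represent the counter values $(i,j)$ by $S(ip+j\beta)$, keep the parity of $i$ in the location, and maintain $j\beta<p$. Then $\lfloor v/p\rfloor=i$, and $v\in p\Z$ if and only if $j=0$. So $\mathsf{Read}$ performs both zero tests, while $\mathsf{Add}$ and $\mathsf{Sub}$ perform the updates.

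Only an increment of $j$ can violate $j\beta<p$. Since $\beta\le p$, it does so exactly when $\lfloor v/p\rfloor$ becomes $i+1$. After each such increment we therefore run $\mathsf{Read}$ and block if the parity has changed. Thus, for every $p$, the halting location is reachable only if the machine halts.

Conversely, suppose that it halts with counters at most $B$, where $B\ge1$. Take an integer $n>2(B+1)$ and a rational $\beta$ with $0<\beta<1/(nB)$, and put $p=(1+\beta)/n$. As $\beta<p$, these are the values of $n$ and $\beta$ determined by $p$. We have $B\beta<p$ and $(B+1)p<1$. So all values lie in $[0,1]$, all parity checks succeed, and the halting location is reached. \qed
\end{proof}

Our last two statements are consequences of the following result.

\begin{theorem}[Tan and Wang {\cite[Theorem~1]{TW}}]\label{thm:TW}
Consider discrete-time automata with two clocks $u,v$ and no invariants. Each transition is $[u=b;u]$, with $b$ a positive constant or the parameter $R$, or $[v=b;v]$, with $b$ a positive constant or the parameter $G$. It is undecidable whether some $R,G\in\N$ make a given location reachable.
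\end{theorem}

\begin{corollary}
For $\T=\Rp$ and linear expressions, emptiness for reachability of a location is undecidable with one parametric clock, one concrete clock, and three real or rational parameters.
\end{corollary}

\begin{proof}
In Theorem~\ref{thm:TW}, one clock is zero initially and after each transition. So $[u=b;u]$ amounts to subtracting $b$ from $u-v$ and testing that the result is at most $0$. Likewise $[v=b;v]$ adds $b$ and tests that the result is at least $0$.

We use parameters $\varepsilon,r,g$, and represent a number $w$ by $y=0$, $x=1+w$. The prefix $[x=0\wedge x<\varepsilon]\,[y=1;y]$ enforces $\varepsilon>0$ and sets $w=0$. For a linear expression $s$, the gadget $[x=2-s;x]\,[y=2;y]$ adds $s$ to $w$, and it can be completed exactly when $|w+s|\le1$. The sign of $w$ is tested by comparing $x$ with $1$ at $y=0$.

We check $r\in\varepsilon\N$ by adding $r$, adding $-\varepsilon$ any number of times, and testing $w=0$. We do the same for $g$. Then we simulate the given automaton with $R=r/\varepsilon$, $G=g/\varepsilon$ and $w=\varepsilon(u-v)$. The simulation is sound, and it reproduces any given finite run when $\varepsilon$ is a sufficiently small positive rational. \qed
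\end{proof}

Finally, Theorem~\ref{thm:main}(2) does not extend to a second parametric clock. The margin is defined in that setting exactly as before.

\begin{corollary}
With two parametric clocks, task (ii) of Problem~\ref{pr:tol} is unsolvable, already for $\T=\N$, linear expressions, reachability and $(a,b)=(0,1/2)$.
\end{corollary}

\begin{proof}
In Theorem~\ref{thm:TW}, replace $u=R$ by $p_1-1<u<p_1$, and $v=G$ by $p_2-1<v<p_2$. Under any valuation, a new guard is unsatisfiable or is an equality with a natural number. So if no pair $(R,G)$ is feasible, then $\rho\le0$ everywhere. If $(R,G)$ is feasible, then $(R+\frac12,G+\frac12)$ has margin at least $\frac12$. Task (ii) would distinguish the two cases. \qed
\end{proof}

\end{document}
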